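# A SQUARE-ROOT THRESHOLD FOR THE PERMANENTAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a permanental Cox process at a configuration of $n$ points is, up to a normalizing constant, the $\alpha$-permanent of a real positive semidefinite $n\times n$ matrix, where $2\alpha$ is a positive integer. We show that the worst-case difficulty of approximating it changes at $\alpha=n^{1/2}$. For $\alpha\ge3\sqrt n$ there is a fully polynomial randomized approximation scheme, valid for all such matrices. For any efficiently computable sequence $\alpha=O(n^{1/2-\delta})$ with $\delta>0$, approximation within a factor $\exp(c_0n/\alpha)$ is NP-hard, where $c_0>0$ is an absolute constant, while the factor $\exp(n/\alpha)$ can be attained in polynomial time. Finally, for every real $\alpha\ge17\sqrt n$, the $\alpha$-permanent of a positive semidefinite matrix with positive diagonal is shown to be positive.

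*Keywords:* Approximation algorithm; Cox process; log-concavity; NP-hardness; permanental process; posterior simulation; weighted permanent

2020 Mathematics Subject Classification: Primary 60G55; 15A15. Secondary 62M30; 68Q17; 68W25

## 1. Introduction

The likelihood of a Cox process is an integral over an unobserved random intensity, and it seldom has a closed form. The permanental process [20], [25] is an exception. Its intensity is a sum of $2\alpha$ squared Gaussian fields, and its density at $n$ points is a constant times the weighted permanent

$$\operatorname{per}_\alpha(A)=\sum_\sigma\alpha^{\#\sigma}A_{1\sigma(1)}\cdots A_{n\sigma(n)}\tag{1}$$

of a covariance matrix $A$. Here $\sigma$ runs over the permutations of $\{1,\dots,n\}$ and $\#\sigma$ counts cycles. Whether the formula is useful depends on whether (1) can be evaluated, and [22] gives the cost of permanents as the probable reason why such models are little used.

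McCullagh and Møller [20, Section 1.2] suggested two ways forward: approximating ratios of permanents, and exploiting large values of $\alpha$. Importance sampling [18] and cyclic approximations [26] were later developed, but they come with no polynomial-time guarantee for general covariance matrices. This paper determines, to the exact power of $n$, how large $\alpha$ must be for such a guarantee.

Rigorous work has concentrated on $\alpha=1$. There, nonnegative matrices admit an approximation scheme [17], as do positive definite matrices with eigenvalues in $[1,2]$, the latter by a log-concavity argument [4]. For general Hermitian positive semidefinite matrices, a simply exponential approximation was found in [2] and inapproximability was proved in [21]. The best attainable factor is now known to be $\exp((0.577\ldots+o(1))n)$, the constant being Euler's [1], [10]. At the other extreme, the Wishart density is log-concave when $\alpha\ge(n+1)/2$, and (1) is then a log-concave integral. We know of no earlier result locating the transition between these regimes.

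We show that it occurs at $\alpha=n^{1/2}$. Suppose that $2\alpha$ is an integer and that P $\ne$ NP. When $\alpha$ grows like a smaller power of $n$, the best factor attainable in deterministic polynomial time is $\exp(\Theta(n/\alpha))$, which exceeds $\exp(\sqrt n)$ for large $n$. When $\alpha\ge3\sqrt n$, a randomized algorithm attains every factor $1+\varepsilon$.

### 1.1. The permanental likelihood

Let $k=2\alpha$ be a positive integer and let $C$ be a continuous covariance function on a compact window. The permanental Cox process is driven by the sum of squares of $k$ independent centred Gaussian fields with covariance $C/2$. Let $\tilde C$ be the kernel of $C(I+C)^{-1}$.

By [20, Theorem 2], the density at $\{x_1,\dots,x_n\}$ is proportional to $\operatorname{per}_\alpha(A)$, where $A_{ij}=\tilde C(x_i,x_j)$. The proof of that theorem also identifies the posterior law of the fields. It is the Gaussian law with covariance $\tilde C/2$, reweighted by the product of the intensities at $x_1,\dots,x_n$. The Papangelou conditional intensity, which is the Bayes estimate of the intensity at a new point, is therefore a ratio of two weighted permanents.

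### 1.2. Approximation

Input matrices have rational entries. A number approximates $p>0$ *within a factor* $F$ if it lies between $p/F$ and $pF$. A *fully polynomial randomized approximation scheme* (FPRAS) attains the factor $1+\varepsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.

We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a set, and $\preceq$ for the positive semidefinite order.

### 1.3. Outline

In Sections 2 and 3, $2\alpha$ is a positive integer. Section 2 shows that for large $\alpha$ the posterior density coincides, on most of its mass, with a log-concave majorant. This yields an FPRAS and a method of posterior simulation. Section 3 proves matching upper and lower bounds on the approximation factor for $\alpha=O(n^{1/2-\delta})$, and shows that permanent ratios are hard there too. Section 4 turns to real $\alpha$ and the positivity questions of [20, Section 2.5], and proves positivity for $\alpha\ge17\sqrt n$.

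## 2. Large weights

### 2.1. Conditions

Throughout Sections 2 and 3, $k=2\alpha$ is a positive integer and $A$ is real, symmetric, and positive semidefinite. If a diagonal entry vanishes then so does (1). Otherwise, passing to the correlation matrix divides (1) by $\prod_iA_{ii}$. In this section and Section 3.1 we may therefore assume that $A_{ij}=v_i\cdot v_j$ for unit vectors $v_1,\dots,v_n\in\mathbb R^n$.

For a real $n\times k$ matrix $Z$, put

$$q_i=q_i(Z)=|Z^\top v_i|^2,\qquad U(Z)=|Z|^2-\sum_{i=1}^n\log q_i .$$

The moment formula [20, Theorem 1] states that

$$\operatorname{per}_\alpha(A)=\pi^{-n\alpha}\int_{\mathbb R^{n\times k}}e^{-U(Z)}\,dZ.\tag{2}$$

If $Z$ has density proportional to $e^{-U}$ then, up to the rescaling above, the vectors $Z^\top v_i$ have the posterior law of the fields at the data points. This density vanishes on a union of subspaces, and it is not log-concave for any $\alpha$.

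### 2.2. A log-concave majorant

For $y\in(0,\infty)^n$, define

$$S(y)=I-\sum_iy_iv_iv_i^\top,\qquad L(y,Z)=\operatorname{tr}(Z^\top S(y)Z)+\sum_i(1+\log y_i).$$

Since $-\log q=\sup_{y>0}(1+\log y-yq)$, we have $U(Z)=\sup_yL(y,Z)$. Retaining only those $y$ for which $L(y,\cdot)$ is convex gives

$$V(Z)=\max\{L(y,Z):\ y\in(0,\infty)^n,\ S(y)\succeq0\}.\tag{3}$$

Thus $V$ is convex and $V\le U$.

The constraint forces $y_i\le1$, and $L$ is strictly concave in $y$ and tends to $-\infty$ as any $y_i\to0$. Hence the maximum is attained at a unique point $y(Z)$. If $S(y(Z))$ is nonsingular, the constraint is inactive and $V(Z)=U(Z)$. Moreover,

$$\max\{0,\ \tfrac12|Z|^2-n\log2\}\le V(Z)-V(0)\le|Z|^2.\tag{4}$$

The lower bounds follow by inserting $y(0)$ and $y(0)/2$ in (3), and the upper bound follows from $S(y)\preceq I$.

Let $\mu$ be the probability measure with density proportional to $e^{-V}$. To study it we need one lemma and two classical inequalities.

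**Lemma 1.** *Let $\xi\in\mathbb R^k$, $k\ge20$, have a rotation-invariant log-concave density. Then $\mathrm E|\xi|^{-4}\le2(\mathrm E|\xi|^2)^{-2}$.*

*Proof.* Write the density as $f(|\xi|)$, with $f$ log-concave on $[0,\infty)$. By [5], the function $G(p)=\Gamma(p)^{-1}\int_0^\infty r^{p-1}f(r)\,dr$ is log-concave for $p>0$. Hence $G(k-4)G(k+2)^2\le G(k)^3$, that is,

$$\mathrm E|\xi|^{-4}\,(\mathrm E|\xi|^2)^2\le\frac{k^2(k+1)^2}{(k-1)(k-2)(k-3)(k-4)}.$$

The right-hand side decreases in $k$ and is less than $2$ at $k=20$. ∎

Suppose that $X$ has density proportional to $e^{-F}$, where $F$ is smooth with positive definite Hessian. The Brascamp–Lieb inequality [7, Theorem 4.1] states that, for smooth bounded $f$,

$$\operatorname{var}f(X)\le\mathrm E\big[\nabla f^\top(\nabla^2F)^{-1}\nabla f\big].\tag{5}$$

If the density has Gaussian tails and the first two derivatives of $F$ grow at most polynomially, integration by parts gives the Cramér–Rao inequality

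$$\mathrm E\,\nabla^2F=\mathrm E\,\nabla F\,\nabla F^\top\succeq(\operatorname{cov}X)^{-1}.\tag{6}$$

**Theorem 1.** *If $2\alpha$ is an integer and $\alpha\ge\max\{10,3\sqrt n\}$, then*

$$\mu\{Z:U(Z)=V(Z)\}\ge1-\frac{3n}{\alpha^2}\ge\frac23 .$$

*Proof.* Put $\rho=n/\alpha^2\le1/9$. We use (6) to bound the mean of the random matrix $S(y(Z))$ from below, and (5) to show that its fluctuations are usually too small to make it singular.

*Smoothing.* For $0<\tau\le1$, let $V_\tau(Z)$ be the maximum of $L(y,Z)+\tau\log\det S(y)$ over those $y$ for which $S(y)$ is positive definite. Until the last step, $y$ denotes the maximizer and $S=S(y)$. The stationarity equations are

$$1/y_i-\tau v_i^\top S^{-1}v_i=q_i,\qquad i=1,\dots,n,$$

so $y_i\le1/q_i$. Their left-hand sides form the gradient of $\sum_i\log y_i+\tau\log\det S(y)$, whose Hessian is at most $-\operatorname{diag}(y_i^{-2})$. Thus $y$ is a smooth function of $q$, with Jacobian $-D$, where $D$ is positive definite and

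$$D\preceq\operatorname{diag}(y_i^2)\preceq\operatorname{diag}(q_i^{-2}).\tag{7}$$

Let $J$ be the derivative of $Z\mapsto q(Z)$, so that $(JH)_i=2(Z^\top v_i)\cdot(H^\top v_i)$. Then $\nabla V_\tau=2SZ$ and

$$\nabla^2V_\tau[H,H]=2\operatorname{tr}(H^\top SH)+(JH)^\top D(JH).\tag{8}$$

This Hessian is positive definite and grows at most quadratically in $Z$. Inserting $y_i=1/(2n)$ shows that $V_\tau(Z)-|Z|^2/2$ is bounded below, uniformly in $\tau$. Hence (5) and (6) apply when $Z$ has density proportional to $e^{-V_\tau}$.

This law is invariant under $Z\mapsto ZO$ for orthogonal $O$. The columns of $Z$ are therefore centred and uncorrelated, with a common nonsingular covariance matrix $B$. Put $b_i=v_i^\top Bv_i$, so that $\mathrm Eq_i=kb_i$. Linear images of log-concave laws are log-concave, so Lemma 1 applies to $Z^\top v_i$ and gives

$$\mathrm Eq_i^{-2}\le\frac2{(kb_i)^2},\qquad\mathrm Eq_i^{-1}\le\frac{\sqrt2}{kb_i}.\tag{9}$$

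Define $T=2B^{1/2}SB^{1/2}$.

*The mean.* Fix $x\in\mathbb R^n$. Apply (6) in the direction $H$ whose $j$th column is $x$ and whose other columns vanish, and average over $j=1,\dots,k$. By (7) and (8),

$$x^\top B^{-1}x\le2x^\top(\mathrm ES)x+\frac4k\sum_i(v_i\cdot x)^2\,\mathrm Eq_i^{-1}.$$

The Cauchy–Schwarz inequality gives $(v_i\cdot x)^2\le b_i\,x^\top B^{-1}x$. Using (9) and $4n/k^2=\rho$, we obtain

$$\mathrm ET\succeq(1-\sqrt2\rho)I.\tag{10}$$

*The fluctuations.* For $a\in\mathbb R^n$, the gradient of $a\cdot y$ with respect to $Z$ is $-J^\top Da$. By (8), the corresponding integrand in (5) is

$$\sup_H\{2a^\top DJH-\nabla^2V_\tau[H,H]\}\le\sup_{w\in\mathbb R^n}\{2a^\top Dw-w^\top Dw\}=a^\top Da.$$

Hence, by (7) and (9),

$$\operatorname{var}(a\cdot y)\le\sum_i\frac{2a_i^2}{(kb_i)^2}.$$

Now $T=2B-2\sum_iy_iw_iw_i^\top$, where $w_i=B^{1/2}v_i$ and $|w_iw_i^\top|=b_i$. Summing the variance bound over the entries of $T$ yields

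$$\mathrm E|T-\mathrm ET|^2\le8n/k^2=2\rho.\tag{11}$$

*Removal of the smoothing.* For $0<t<1$ we have $S(ty(Z))\succeq(1-t)I$. Comparison with these points shows that $V_\tau(Z)\to V(Z)$ as $\tau\to0$. Since $\log\det S\le0$, the smoothed maximizers form a maximizing family for (3), and so they converge to $y(Z)$. By dominated convergence, (10) and (11) hold under $\mu$, with $S=S(y(Z))$ and with $B$ the column covariance under $\mu$.

If $U(Z)\ne V(Z)$ then $T$ is singular, and (10) implies that $|T-\mathrm ET|\ge1-\sqrt2\rho$. By (11) and Markov's inequality, this has probability at most $2\rho/(1-\sqrt2\rho)^2\le3\rho$. ∎

At $Z=0$, problem (3) is the semidefinite relaxation of the permanent introduced in [2]. Here it is solved at every value of the latent variable, and the result is integrated.

### 2.3. Computation and simulation

We use the following result of Dyer, Frieze, and Kannan [9]. Let a convex body be given by a weak membership oracle, together with an inscribed and a circumscribed ball. Then its volume admits an FPRAS, and its uniform distribution can be simulated within total variation distance $\varepsilon$ in time polynomial in the dimension, the input length, and $1/\varepsilon$. Simulated points are understood to be rounded to finite precision.

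**Theorem 2.** *There is an FPRAS for $\operatorname{per}_\alpha(A)$ on the class of inputs $(A,\alpha)$ for which $A$ is a real positive semidefinite $n\times n$ matrix, $2\alpha$ is an integer, and $\alpha\ge3\sqrt n$.*

*Proof.* It is enough to attain relative error $O(\varepsilon)$ for small $\varepsilon$. If $\alpha<10$ then $n\le11$, and we evaluate (1) directly. If $\alpha\ge n^2/\varepsilon$, we return $\alpha^n$, since

$$|\alpha^{-n}\operatorname{per}_\alpha(A)-1|\le\prod_{j=0}^{n-1}(1+j/\alpha)-1\le\varepsilon.$$

In the remaining case Theorem 1 applies, and the dimension $d=nk$ is polynomial in $n$ and $1/\varepsilon$. By (2),

$$\operatorname{per}_\alpha(A)=\pi^{-n\alpha}\Big(\int e^{-V}dZ\Big)\,\mathrm E_\mu e^{V-U}.\tag{12}$$

The variable $e^{V-U}$ lies in $[0,1]$ and has mean at least $2/3$. Its mean can thus be estimated from $O(\varepsilon^{-2})$ approximate samples from $\mu$. It remains to sample from $\mu$ and to integrate $e^{-V}$.

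Put $t(Z)=V(Z)-V(0)\ge0$. Convexity gives $t(Z/2)\le t(Z)/2$, whence $\mathrm E_\mu e^{t/2}\le2^d$ and $\mathrm E_\mu t^2=O(d^2)$. Take $s=\lceil d^2/\varepsilon\rceil$ and consider the convex body

$$\mathcal K=\{(Z,w)\in\mathbb R^d\times\mathbb R^s:\ |w|+t(Z)/s\le1\}.$$

Its section over $Z$ has volume $(1-t/s)_+^s$ times that of the unit ball in $\mathbb R^s$, and

$$e^{-t}(1-t^2/s)\le(1-t/s)_+^s\le e^{-t}.$$

Consequently, the volume of $\mathcal K$ determines $\int e^{-t}dZ$ with relative error $O(\varepsilon)$. Likewise, the first component of a uniform point of $\mathcal K$ has a law within $O(\varepsilon)$ of $\mu$ in total variation.

By (4), $\mathcal K$ lies between the centred balls of radii $1/2$ and $1+\sqrt{2(s+n)}$. Problem (3) is a concave maximization, and comparison with $y_i=1/n$ shows that its solution satisfies $n^{-n}e^{-|Z|^2}\le y_i\le1$. The ellipsoid method [13] therefore evaluates $V$ on the outer ball to any polynomial number of digits in polynomial time, using polynomially many digits of the $v_i$. This supplies the weak membership oracle, and [9] completes the proof. ∎

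**Corollary 1.** *Let $2\alpha$ be an integer with $\alpha\ge\max\{10,3\sqrt{n+1}\}$, and suppose that $n$ points of a permanental Cox process are observed. Given the required values of $\tilde C$, the Papangelou conditional intensity admits an FPRAS. The posterior law of the Gaussian fields at the data points can be simulated within total variation distance $\varepsilon$, in time polynomial in the input length, $\alpha$, and $1/\varepsilon$.*

*Proof.* For the first assertion, apply Theorem 2 to the numerator and the denominator. For the second, propose $Z$ approximately from $\mu$ as above, and accept it with probability $e^{V(Z)-U(Z)}$. With exact proposals, the accepted value has density proportional to $e^{-U}$ and the acceptance rate is at least $2/3$. An error $O(\varepsilon)$ in the proposal therefore causes an error $O(\varepsilon)$ in the output. ∎

## 3. Small weights

Throughout this section we use the function

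$$\varphi(q)=qe^{1-q},\qquad q\ge0.$$

It increases on $[0,1]$, decreases on $[1,\infty)$, and has maximum $\varphi(1)=1$. For $|q-1|\le1/2$,

$$-(q-1)^2\le\log\varphi(q)\le-\tfrac14(q-1)^2.\tag{13}$$

### 3.1. A deterministic approximation

Let $\Phi^*$ be the minimum of the convex function

$$\Phi(y)=-\sum_i(1+\log y_i)-\alpha\log\det S(y)$$

over those $y\in(0,\infty)^n$ for which $S(y)$ is positive definite.

**Lemma 2.** *For every positive integer $2\alpha$, we have $\Phi^*-n/\alpha\le\log\operatorname{per}_\alpha(A)\le\Phi^*$.*

*Proof.* Equation (2) can be rewritten as

$$\operatorname{per}_\alpha(A)=e^{\Phi(y)}\,\mathrm E\prod_i\varphi(y_iq_i),$$

where the columns of $Z$ are independent $N(0,S(y)^{-1}/2)$ vectors. The upper bound follows from $\varphi\le1$.

At the minimizer, $\alpha y_iv_i^\top S(y)^{-1}v_i=1$, so $y_iq_i$ has the gamma distribution with shape $\alpha$ and mean $1$. Hence $\mathrm E\log\varphi(y_iq_i)=\psi(\alpha)-\log\alpha\ge-1/\alpha$, where $\psi$ is the digamma function. Jensen's inequality gives the lower bound. ∎

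Computing $\Phi^*$ by the ellipsoid method and taking the midpoint of the interval approximates $\operatorname{per}_\alpha(A)$ within a factor $\exp(n/\alpha)$ in polynomial time. Lemma 2 is a direct extension of the bound of Anari and Ebrahimnejad [1] for $\alpha=1$. The rest of the section shows that its order cannot be improved below the threshold.

### 3.2. An interaction that aligns vectors

Let $\xi_1,\dots,\xi_r$ be independent $N(0,I/k)$ vectors in $\mathbb R^k$, and write $\xi(u)=\sum_ju_j\xi_j$. Take nonzero $u_1,\dots,u_n\in\mathbb Q^r$, positive rationals $a_1,\dots,a_n$, and a rational positive semidefinite $r\times r$ matrix $P$. Set

$$Q=\alpha I+P+\sum_ia_iu_iu_i^\top,\qquad A_{ij}=u_i^\top Q^{-1}u_j.$$

Collecting the exponential factors and applying the Gaussian moment formula gives

$$\mathrm E\Big[e^{-\sum_{j,l}P_{jl}\,\xi_j\cdot\xi_l}\prod_{i=1}^n\varphi(a_i|\xi(u_i)|^2)\Big]=\frac{e^n\alpha^{r\alpha}\prod_ia_i}{(\det Q)^\alpha}\operatorname{per}_\alpha(A).\tag{14}$$

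Thus any expectation of this form is an explicit multiple of a weighted permanent, whose order is the number of factors $\varphi$. Repeating a factor imposes a soft constraint on a length. Repetition is used in a similar way in [21].

Fix an integer $\beta\ge400$ and put $m=\beta k$. For $z,x\in\mathbb R^k$, let

$$w(z,x)=\varphi(\tfrac12|z+x|^2)^m\,\varphi(\tfrac12|z-x|^2)^m.$$

For unit vectors, this factor is largest when $z$ is orthogonal to $x$. Define

$$g(x,x')=\beta\,\mathrm E[w(z,x)w(z,x')],\qquad z\sim N(0,I/k),$$

if $k\ge2$, and $g\equiv1$ if $k=1$. In both cases $g\le\beta$. It is easier for $z$ to be orthogonal to two vectors when they are parallel, and the next lemma measures this effect uniformly in $k$.

**Lemma 3.** *There is an absolute constant $\kappa\ge1$ with the following properties, where $\theta\in[0,\pi]$ is the angle between $x$ and $x'$.*

*(a) If $|x|^2,|x'|^2\in[\frac34,\frac54]$, then $g(x,x')\le\kappa(1+\beta\sin^2\theta)^{-1/2}$.*

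*(b) If $|x|^2$ and $|x'|^2$ are within $m^{-1/2}$ of $1$ and $\sin\theta\le2\beta^{-1/2}$, then $g(x,x')\ge1/\kappa$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. The letter $c$ denotes positive absolute constants, and all implied constants are absolute.

Write $z=R\omega$, where $R=|z|$ is independent of the uniform unit vector $\omega$. Then $R^2$ is gamma distributed with shape $k/2$ and mean $1$, and a coordinate $\omega_1$ has density proportional to $(1-t^2)^{(k-3)/2}$. By Stirling's formula, the density of $R^2$ is $O(\sqrt k)$ everywhere. Also, the densities of $R^2-1$ and $\omega_1$ are at least $c\sqrt k$ within distance $1/(2\sqrt k)$ of $0$.

(a) With $s=(R^2+|x|^2)/2$, we have

$$w(z,x)=\varphi(s)^{2m}\big(1-(z\cdot x)^2/s^2\big)^m.$$

If $R^2\notin[\frac12,\frac32]$ then $|s-1|\ge1/8$. This event contributes at most $\beta e^{-c\beta}=O(\beta^{-1/2})$ to $g$, which is within the asserted bound.

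Otherwise $R^2|x|^2/s^2\ge1/6$, and the same holds for $x'$. Hence

$$w(z,x)w(z,x')\le\varphi(s)^{2m}e^{-mH(\omega)/6},\qquad H(\omega)=\frac{(\omega\cdot x)^2}{|x|^2}+\frac{(\omega\cdot x')^2}{|x'|^2}.$$

The two factors on the right are independent. Since $\int_0^\infty\varphi^{2m}=O(m^{-1/2})$, the first has mean $O(\beta^{-1/2})$. For the second, Jensen's inequality in $R^2$ gives

$$\mathrm Ee^{-mH(\omega)/6}\le\mathrm Ee^{-mH(z)/6}=\Big(1+\frac{2\beta}3+\frac{\beta^2\sin^2\theta}9\Big)^{-1/2}\le\frac3{\sqrt{\beta(1+\beta\sin^2\theta)}}.$$

Multiplying these two means by $\beta$ proves (a).

(b) Choose coordinates in which $x$ lies along the first axis and $x'$ lies in the plane of the first two. Consider the event

$$|R^2-1|\le m^{-1/2},\qquad|\omega_1|\le m^{-1/2},\qquad|\omega_2|\le2k^{-1/2}.$$

Since $\mathrm E(\omega_2^2\mid\omega_1)\le2/k$, the third condition has conditional probability at least $1/2$ given the first two. The event therefore has probability at least $c/\beta$.

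On this event, $|\omega\cdot x'|/|x'|\le5m^{-1/2}$, and all four arguments of $\varphi$ in $w(z,x)w(z,x')$ are within $9m^{-1/2}\le1/2$ of $1$. By (13), the product is at least $e^{-324}$. This proves (b). ∎

An alignment of this kind, produced by entropy, is known in statistical mechanics as order by disorder; see [16]. The effect of one factor $g$ is bounded in $k$, so of order $k$ such factors are needed to overcome the entropy of a vector in $\mathbb R^k$. Each uses of order $k$ points. One binary choice thus costs of order $k^2$ points, which is the source of the exponent $1/2$.

### 3.3. Hardness of approximation

Let $G$ be a graph with edge set $E$, without loops or isolated vertices; multiple edges are allowed. Let $u(G)$ be $|E|$ minus the size of a maximum cut. For a further positive integer $\gamma$, put

$$N=\gamma k,\qquad h=\tfrac12N\log\beta,\qquad K=N\lfloor\tfrac18\log\beta\rfloor,$$

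so that $h-4N\le4K\le h$. Define

$$F(x,x')=\varphi(|x|^2)^{\beta N}\varphi(|x'|^2)^{\beta N}e^{-K|x+x'|^2}g(x,x')^N,\qquad \mathcal I(G)=\mathrm E\prod_{ab\in E}F(x_a,x_b),$$

where the $x_a$ are independent $N(0,I/k)$ vectors indexed by the vertices.

For $k\ge2$, write each $g^N$ as an expectation over $N$ new Gaussian vectors. Up to a known power of $\beta$, the quantity $\mathcal I(G)$ then has the form (14), as it already does for $k=1$. The number of factors $\varphi$ is at most

$$(2\beta N+4mN)|E|\le6\beta\gamma k^2|E|.\tag{15}$$

**Lemma 4.** *For each $\eta\in(0,1)$ there are integers $\beta$ and $\gamma$, depending only on $\eta$, such that, for all $k$ and $G$,*

$$|\log\mathcal I(G)+h\,u(G)|\le\eta h|E|.$$

*Proof.* Note that $N/h=2/\log\beta$ can be made arbitrarily small, independently of $k$ and $\gamma$.

*Upper bound.* Put $\zeta=\eta/4$. Call a pair $x,x'$ *opposed* if its angle $\theta$ is at least $\pi-\zeta$. We claim that, for $\beta$ large in terms of $\zeta$,

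$$\log F(x,x')\le3\zeta h-h\,\mathbf 1\{x,x'\text{ are not opposed}\}.\tag{16}$$

If $|x|^2$ or $|x'|^2$ lies outside $[1-\zeta,1+\zeta]$, then (13) gives $F\le(\beta e^{-\beta\zeta^2/4})^N\le e^{-h}$. If both lie inside, Lemma 3(a) applies, and there are three cases.

- For $\theta\ge\pi-\zeta$, we have $F\le\kappa^N$.
- For $\zeta\le\theta<\pi-\zeta$, we have $F\le(\kappa/\sin\zeta)^Ne^{-h}$.
- For $\theta<\zeta$, we have $|x+x'|^2\ge(1-\zeta)(2+2\cos\zeta)\ge4(1-2\zeta)$, and so $F\le(\kappa e^4)^Ne^{-(1-2\zeta)h}$.

Each of these implies (16) for large $\beta$.

Now fix any nonzero vectors $x_a$. As in [12], a uniformly random hyperplane through the origin separates two vectors with probability $\theta/\pi$, which is at least $1-\zeta$ for an opposed pair. Hence some cut has size at least the number of opposed edges minus $\zeta|E|$. At least $u(G)-\zeta|E|$ edges are therefore not opposed. Summing (16) over the edges, exponentiating, and taking expectations yields

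$$\log\mathcal I(G)\le-h\,u(G)+4\zeta h|E|.$$

*Lower bound.* Let signs $s_a=\pm1$ describe a maximum cut, and fix a unit vector $e$. Consider the event that, for every vertex $a$, the squared length $|x_a|^2$ is within $m^{-1/2}$ of $1$ and the angle between $x_a$ and $s_ae$ is at most $\beta^{-1/2}$.

For one vertex, the first condition has probability at least $c\beta^{-1/2}$. The second is independent of it, and has probability at least $(c\beta^{-1/2})^k$ by the usual covering bound for the sphere. Both bounds hold for $k=1$ as well. There are at most $2|E|$ vertices, so for large $\beta$ the event has probability at least

$$\beta^{-4k|E|}=\exp(-8h|E|/\gamma).$$

On this event, Lemma 3(b) gives $g\ge1/\kappa$ on every edge, and (13) gives $\varphi(|x_a|^2)^{\beta N}\ge e^{-N}$. On an edge of the cut, $|x_a+x_b|\le4\beta^{-1/2}$, so that $K|x_a+x_b|^2\le N$. On any other edge,

$$K|x_a+x_b|^2\le h(1+\beta^{-1/2})\le h+N.$$

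It follows that

$$\log\mathcal I(G)\ge-h\,u(G)-h|E|\Big(\frac8\gamma+\frac{2(3+\log\kappa)}{\log\beta}\Big).$$

Taking $\gamma\ge16/\eta$ and $\beta$ large completes the proof. ∎

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds. Let $2\alpha(n)$ be a sequence of positive integers, computable in time polynomial in $n$, with $\alpha(n)=O(n^{1/2-\delta})$ for some $\delta>0$. Then it is NP-hard to approximate $\operatorname{per}_{\alpha(n)}(A)$, for real positive semidefinite $n\times n$ matrices $A$, within a factor $\exp(c_0n/\alpha(n))$.*

*Proof.* By [15], there is an absolute constant $\eta\in(0,1)$ for which it is NP-hard to estimate the maximum cut of a graph with additive error at most $3\eta$ times its number of edges. Fix $\beta$ and $\gamma$ as in Lemma 4, and put

$$\Delta=6\beta\gamma,\qquad c_0=\frac{\eta\log\beta}{48\beta}.$$

Given a graph $G_0$ with $e_0\ge1$ edges, find the least $n$ such that $n\ge\Delta k^2e_0$, where $k=2\alpha(n)$. By the growth assumption, $n$ is polynomial in $e_0$. Let $G$ consist of $\lfloor n/(\Delta k^2e_0)\rfloor$ disjoint copies of $G_0$. Then $n/2\le\Delta k^2|E|\le n$, and hence

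$$\eta h|E|\ge c_0n/\alpha(n).$$

By (15), the matrix which (14) associates with $\mathcal I(G)$ has order at most $n$. It is rational, has positive diagonal, and can be constructed in polynomial time. Enlarge it to order $n$ by adjoining an identity block, which multiplies its weighted permanent by a known power of $\alpha(n)$.

An approximation within the stated factor now gives $\log\mathcal I(G)$ with additive error at most $2\eta h|E|$, allowing for rounding. By Lemma 4, it gives $u(G)$ with error at most $3\eta|E|$. Dividing by the number of copies, we obtain the maximum cut of $G_0$ with error at most $3\eta e_0$. ∎

**Corollary 2.** *Let $\alpha(n)$ be as in Theorem 3. For a real positive semidefinite $n\times n$ matrix $A$ with positive diagonal, let $A'$ be obtained by deleting the last row and column. It is NP-hard, under Turing reductions, to approximate $\operatorname{per}_{\alpha(n)}(A)/\operatorname{per}_{\alpha(n)}(A')$ within a factor $\exp(c_0/\alpha(n))$. In particular, this ratio has no FPRAS unless NP = RP.*

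*Proof.* Let $A_j$ be the leading $j\times j$ submatrix of $A$. The product of the ratios for the matrices $I_{n-j}\oplus A_j$, $j=1,\dots,n$, is $\operatorname{per}_{\alpha(n)}(A)$. Now apply Theorem 3. ∎

These are worst-case statements over all covariance matrices. They do not exclude fast algorithms for particular spatial covariance functions or for typical data.

A stronger complexity hypothesis locates the threshold more precisely. Suppose that, for some fixed $\eta>0$, no randomized algorithm estimates maximum cuts to within $3\eta e_0$ in time $\exp(o(e_0))$. If $\alpha(n)=o(\sqrt{n/\log n})$, then the integer $n$ in the proof of Theorem 3 satisfies $\log n=o(e_0)$, and the same reduction excludes an FPRAS. Under this hypothesis, Theorem 2 is sharp up to a factor of order $\sqrt{\log n}$.

The difficulty is not explained by that of finding the posterior mode. Minimizing $U$ is a convex problem in $ZZ^\top$, apart from the restriction to rank at most $k$. By [3], [23], that restriction has no effect once $k(k+1)/2$ is at least the number of distinct vectors $v_i$. Before the identity block is adjoined, our matrices have only $O(n/\alpha)$ distinct rows. For $n^{1/3}\ll\alpha\le n^{1/2-\delta}$, their modes are therefore obtained from a convex problem, although their integrals are NP-hard to approximate.

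## 4. Positivity for real weights

When $2\alpha$ is not an integer, (2) is unavailable and even the sign of (1) is in question. Shirai and Takahashi [25] conjectured that it is nonnegative for real positive semidefinite matrices whenever $\alpha\ge\frac12$. McCullagh and Møller [20] conjectured further that all roots in $\alpha$ have real part less than $\frac12$.

Brändén [6] disproved both statements by showing that negative values occur, for large enough $n$, at every positive $\alpha$ for which $2\alpha$ is not an integer. Any bound on the real roots must thus grow with $n$. The sufficient conditions for nonnegativity in [11] and [24] are $\alpha\ge(n-1)/2$ for real matrices and $\alpha\ge n-1$ for Hermitian matrices. Here also, order $\sqrt n$ suffices.

**Theorem 4.** *Let $A$ be a Hermitian positive semidefinite $n\times n$ matrix with positive diagonal. Then $\operatorname{per}_\alpha(A)>0$ for every real $\alpha\ge17\sqrt n$.*

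*Proof.* We may assume that $A$ is the Gram matrix of unit vectors $v_1,\dots,v_n$. For $R\subseteq\{1,\dots,n\}$, let $A_R$ be the corresponding principal submatrix and let $v_R=\bigotimes_{i\in R}v_i$. The symmetric group of $R$ acts by permuting the tensor factors. For a partition $\lambda$ of $|R|$, let $\Pi^R_\lambda$ be the isotypic projection, and put $p_\lambda(R)=|\Pi_\lambda^Rv_R|^2$. The facts about these representations used below can be found in [19, Chapter I].

The central element $\sum_\sigma\alpha^{\#\sigma}\sigma$ acts on the representation $\lambda$ as the scalar $(\alpha)_\lambda=\prod_{(i,j)\in\lambda}(\alpha+j-i)$. This gives the immanant expansion (cf. [8])

$$\operatorname{per}_\alpha(A_R)=\sum_\lambda(\alpha)_\lambda\,p_\lambda(R).\tag{17}$$

Only partitions with many rows can contribute negative terms, and we show that their total weight is small.

*Removing a column.* Suppose that $\lambda$ has exactly $\ell$ rows, and let $\nu$ be obtained by shortening each row by one. For $T\subseteq R$ with $|T|=\ell$, let $E_T$ be the projection that antisymmetrizes the factors in $T$.

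By Pieri's rule, the range of $E_T$ in the representation $\lambda$ is a single copy of the representation $\nu$ of the symmetric group of $R\setminus T$. Hence $E_T\Pi^R_\lambda\preceq E_T\Pi_\nu^{R\setminus T}$. Taking traces and using the hook length formula, we also find that the central element $\sum_TE_T$ acts on $\lambda$ as the scalar

$$\binom{|R|}{\ell}\frac{\dim\nu}{\dim\lambda}=\frac1{\ell!}\prod_{i=1}^\ell(\lambda_i+\ell-i)\ge1.$$

Since $|E_Tv_T|^2=\det(A_T)/\ell!\le1/\ell!$, it follows that

$$p_\lambda(R)\le\frac1{\ell!}\sum_{T\subseteq R,\ |T|=\ell}p_\nu(R\setminus T).\tag{18}$$

*Induction.* Let $W(R)=\sum_\lambda|(\alpha)_\lambda|\,p_\lambda(R)$, and let $W_0(R)$ be the part of this sum over partitions with at most $\alpha/2$ rows. For those partitions, $(\alpha)_\lambda>0$. We prove by induction on $|R|$ that

$$W_0(R)\ge\tfrac34W(R).\tag{19}$$

For the empty set both sums equal $1$. Suppose that (19) holds for all proper subsets of $R$.

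Let $i\in R'\subseteq R$. The projections $\Pi^{R'}_\lambda$ and $\Pi_\nu^{R'\setminus\{i\}}$ commute, and their product vanishes unless $\lambda$ is obtained from $\nu$ by adding one box. If $\nu$ has at most $\alpha/2$ rows, that box contributes a factor of at least $\alpha/2$ to $(\alpha)_\lambda$. Thus

$$W(R')\ge\frac\alpha2W_0(R'\setminus\{i\})\ge\frac\alpha3W(R'\setminus\{i\}).$$

By iteration, $W(R)>0$ and

$$W(R\setminus T)\le(3/\alpha)^{|T|}\,W(R),\qquad T\subseteq R.\tag{20}$$

Now let $\lambda$ have $\ell>\alpha/2$ rows, with $\nu$ as in (18). Then $n\le\ell^2$, and $|\alpha-i|\le2\ell$ for $1\le i\le\ell$. By the inequality of arithmetic and geometric means,

$$|(\alpha)_\lambda|=|(\alpha)_\nu|\prod_{i=1}^\ell|\alpha+\lambda_i-i|\le(2\ell+n/\ell)^\ell|(\alpha)_\nu|\le(3\ell)^\ell|(\alpha)_\nu|.$$

For fixed $\ell$, the map $\lambda\mapsto\nu$ is injective. By (18) and (20), the partitions with $\ell$ rows therefore contribute at most

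$$\binom n\ell\frac{(3\ell)^\ell}{\ell!}\Big(\frac3\alpha\Big)^\ell W(R)\le\Big(\frac{9e^2n}{\alpha\ell}\Big)^\ell W(R)\le2^{-\ell}\,W(R)$$

to $W(R)$, because $18e^2/17^2<1/2$. The sum of $2^{-\ell}$ over $\ell>\alpha/2$ is less than $1/4$, and this proves (19).

Finally, (17) and (19) give $\operatorname{per}_\alpha(A_R)\ge2W_0(R)-W(R)\ge W(R)/2>0$. ∎

We do not know whether the exponent $1/2$ in Theorem 4 is best possible, or whether Theorem 2 extends to noninteger values of $2\alpha$.
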